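# Symmetry from Voltage

Claude

*Autonomous unpublished manuscript*

## Abstract

A point on a data manifold can be represented by the voltages it receives from a few landmarks in a grounded resistor network. On the round $d$-dimensional sphere, $d+1$ landmarks are enough for this purpose, and it has been suggested that the same count applies to other manifolds. A dimension count guarantees only that $2d+1$ random landmarks are enough.

In this paper, we ask which manifolds do better than the dimension count. We work in the limit of small bandwidth and small sources, on an arbitrary closed smooth manifold with an arbitrary smooth positive density. Apart from at most $\lfloor (d-1)/2\rfloor$ values of the ground weight, saving even one landmark forces the density to be uniform and the manifold to be a round sphere or a standard projective space. On surfaces this is a complete classification. In every higher dimension an exceptional weight can occur. For every weight, exceptional or not, $d+1$ random landmarks suffice only on the round sphere with uniform density.

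## 1 Introduction

Landmark methods reduce dimension by describing each point through its relation to a few fixed locations. The number of landmarks is both the dimension of the representation and the number of functions that must be computed.

Bhattacharjee, Cloninger, Freund and Oslandsbotn [1] proposed a landmark method based on electrical networks. Nearby points are joined by resistors, every point is joined to a common ground, and a small region around a landmark is held at voltage one. They prove that $d+1$ such voltages give an approximately injective map on the sphere $S^d$. Their introduction also suggests that, on any $d$-dimensional manifold, the nearest $d+1$ landmarks identify a location. In their experiments the landmarks are drawn at random.

This raises an inverse question: *what must a manifold look like if few random landmarks identify all of its points?*

Two points are confused exactly when all landmarks lie on their *voltage bisector*, the set of sources that give both points the same voltage. Pairs of points depend on $2d$ parameters, so one expects a bisector to pass through $2d$ prescribed landmarks. The sphere does better because many pairs share one bisector. We show that this kind of sharing is extremely rigid.

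The contributions are the following.

- We prove that exactly $2d+1$ random landmarks are needed, for all but at most $\lfloor (d-1)/2\rfloor$ ground weights, unless the data are uniform on a compact rank one symmetric space. The obstruction is present in arbitrarily small balls.
- We prove, for every ground weight, that $d+1$ random landmarks suffice only for uniform data on a round sphere.
- We construct non-uniform spheres in every dimension $d\ge3$ on which the count drops from $2d+1$ to $d+2$ at an isolated weight.
- We carry these conclusions over to the voltages of [1], which have sources and bandwidths of positive size.

Section 2 defines the voltages and Section 3 states the results. Section 4 analyzes voltage bisectors, and Section 5 applies this analysis to embeddings. Section 6 returns to finite sources, and Section 7 concludes. The longer proofs are in the appendices.

### 1.1 Relations to other work

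**Related work on embeddings.**

- **Solutions of differential equations.** Greene and Wu [2] embed open manifolds in $\mathbb R^{2d+1}$ by harmonic functions. Heat kernels centered at landmarks give local charts [3] and global embeddings [4]. These results provide sufficient numbers of functions.
- **Generic measurements.** For analytic families, $2d+1$ generic measurements separate the points of a $d$-dimensional model [5, 6]. Our upper bound is the same dimension count, with unique continuation in place of analyticity. What is new here is the matching lower bound for each individual manifold, with no genericity or analyticity assumption.

**Related work on bisectors.** For distances to landmarks, Bau and Beardon [7] showed that $S^d$ needs $d+1$ landmarks. Lv, Lei and Hu [8] showed that $\mathbb{RP}^d$ needs $2d$, and that $4n-1$ generic landmarks suffice on $\mathbb{CP}^n$. Such counts are closely related to phase retrieval [9], and our calculation on the symmetric spaces follows the same pattern.

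Charette, Drumm and Kim [10] point out that distinct pairs share bisectors in rank one symmetric spaces, and prove that generic pairs in $\mathbf H^2\times\mathbf H^2$ do not. Our main theorem is a general converse for voltage bisectors on closed manifolds. Busemann's characterization of constant curvature [11] assumes that bisectors are flat, whereas we assume nothing about their shape.

Our proof ends with Szabó's classification of compact simply connected harmonic manifolds [12]. For the sphere, we also use an idea of Lassas, Liimatainen and Salo [13]: a map that matches sufficiently many solutions of an elliptic equation is an isometry.

## 2 Grounded voltages over manifolds

Throughout, $(M,g)$ is a closed connected smooth Riemannian manifold of dimension $d\ge2$. The data distribution is a probability measure $\mu=p\,\mathrm{vol}_g$ with $p$ smooth and positive.

Fix a landmark $a$, a source radius $r_s$ and a bandwidth $r$. The *grounded metric voltage function* of [1, Section 5], for the radial kernel, is the unique $v_a:M\to[0,1]$ that equals one on the closed $g$-ball $B(a,r_s)$ and elsewhere satisfies

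$$v_a(x)=\frac{\int_{B(x,r)}v_a\,d\mu}{\rho_r+\mu(B(x,r))}.\tag{2.1}$$

We scale the weight to ground as $\rho_r=\kappa r^{d+2}\rho$. Here $\rho>0$ is fixed, and $\kappa$ is the volume of the Euclidean unit ball divided by $2(d+2)$. The corresponding differential operator is

$$L=-p^{-1}\operatorname{div}_g(p^2\nabla_g\,\cdot\,)+\rho .$$

Let $G(a,x)=G_a(x)$ be the kernel of $L^{-1}$ with respect to $\mu$. It is symmetric, smooth off the diagonal, continuous with values in $(0,\infty]$, and infinite exactly on the diagonal.

**Proposition 2.1.** *Fix $r_s$ below the injectivity radius. As $r\to0$, the function $v_a$ converges uniformly to $c\int G_b\,d\nu(b)$, where $c>0$ and $\nu$ is a probability measure on $B(a,r_s)$.*

The proof is in Appendix A. A constant factor does not affect which points a voltage separates, so we take $G_a$ as the voltage of a small source at $a$.

**Definition 2.2 (Landmark number).** The landmark number $\tau(\rho)$ is the least $m$ such that the *voltage map*

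$$x\mapsto\big(G_{a_1}(x),\dots,G_{a_m}(x)\big)$$

is injective on $M$ for $\mu^m$-almost every $(a_1,\dots,a_m)$.

It is convenient to put $h=g/p$ and $e^\varphi=p^{1+d/2}$. Then

$$\mu=e^\varphi\,\mathrm{vol}_h,\qquad L=-\Delta_\mu+\rho,\qquad \Delta_\mu=\Delta_h+\langle\nabla\varphi,\nabla\,\cdot\,\rangle_h .$$

Except in connection with (2.1), distances, gradients and curvature refer to $h$.

We use the maximum principle and Hopf's boundary lemma for $L$ freely. We also use unique continuation [14]: a solution of $Lu=0$ on a connected open set that vanishes to infinite order at a point is zero.

## 3 Outlining the results

We call $(M,g,p)$ a **model space** if $p$ is constant and $(M,g)$ is a compact rank one symmetric space. Up to scale, these are the spaces in the following table, with their standard metrics and with $n\ge2$.

**Theorem 3.1.** *For every $\rho>0$, the model spaces of real dimension $d$ have the following landmark numbers.*

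| $M$ | $S^d$ | $\mathbb{RP}^d$ | $\mathbb{CP}^n$ | $\mathbb{HP}^n$ | $\mathbb{OP}^2$ |
|---|---|---|---|---|---|
| $\tau(\rho)$ | $d+1$ | $2d$ | $2d-1$ | $2d-3$ | $2d-7$ |

The main result concerns all other spaces.

**Theorem 3.2.** *Suppose that $(M,g,p)$ is not a model space. Then $\tau(\rho)\le2d+1$ for every $\rho>0$. For all but at most $\lfloor(d-1)/2\rfloor$ values of $\rho$, the following hold.*

1. $\tau(\rho)=2d+1$.
2. *There is a point $o$ such that, for every neighborhood $O$ of $o$, a nonempty open set of tuples in $O^{2d}$ gives voltage maps that are not injective on $O$.*

The second statement shows that using nearby landmarks does not restore the count $d+1$. On surfaces there are no excluded weights. The landmark number is then $3$ for the uniform round sphere, $4$ for the uniform round projective plane, and $5$ in every other case.

**Theorem 3.3.** *For every $\rho>0$ we have $\tau(\rho)\ge d+1$. Equality holds if and only if $(M,g)$ is a round sphere and $p$ is constant.*

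The idea behind Theorem 3.2 is to magnify the bisector of two nearby points. The voltage has a leading singular part and a weaker second part. The leading part bends the bisector in a complicated way, but to every finite order it does so by polynomials. Any mismatch between the level sets of the two parts contributes a square root or a logarithm, which no polynomial can cancel. If bisectors are shared, the two parts must therefore have the same level sets to infinite order. This forces the manifold to be harmonic.

## 4 Analysis of voltage bisectors

### 4.1 Counting bisectors

**Definition 4.1 (Bisector and defect).** For $x\ne y$, the voltage bisector is

$$\Sigma(x,y)=\{a\in M:G(x,a)=G(y,a)\}.$$

It contains neither $x$ nor $y$. For an open set $O\subseteq M$, let

$$N_O(x,y)=\{(\xi,\eta)\in T_xM\oplus T_yM:\ dG_a(\xi)=dG_a(\eta)\text{ for all }a\in\Sigma(x,y)\cap O\}.$$

We write $N=N_M$ and call $\delta=\min_{x\neq y}\dim N(x,y)$ the *defect*.

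Thus $N(x,y)$ consists of the motions of the pair that leave its bisector unchanged to first order.

**Lemma 4.2.**

1. *If every bisector is the bisector of a pair in some fixed $n$-dimensional submanifold $\mathcal P$ of distinct pairs, then $\tau\le n+1$. In particular, $\tau\le2d+1$.*
2. *If $x,y\in O$ and $m\le2d-\dim N_O(x,y)$, then a nonempty open set of tuples in $O^m$ gives voltage maps that are not injective on $O$. In particular, $\tau\ge2d+1-\delta$.*

*Proof.* (1) The function $u=G_x-G_y$ is a nonzero solution on the connected set $M\setminus\{x,y\}$, so its zeros have finite order. At each zero, some coordinate derivative $\partial^\alpha u$, with $|\alpha|\ge0$, vanishes and has nonzero gradient. Hence

$$\{(x,y,a_1,\dots,a_m)\in\mathcal P\times M^m:\ a_i\in\Sigma(x,y)\text{ for all }i\}$$

lies in countably many submanifolds of dimension $n+m(d-1)$. For $m>n$, its projection to $M^m$ has measure zero.

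(2) Choose $a_1,\dots,a_m\in\Sigma(x,y)\cap O$ for which the linear conditions defining $N_O(x,y)$ are independent. Then

$$\Psi(x',y')=\big(G_{a_i}(x')-G_{a_i}(y')\big)_{i=1}^m\tag{4.1}$$

vanishes at $(x,y)$ and is a submersion there. By the implicit function theorem, it has a zero near $(x,y)$ for all nearby landmarks. ∎

**Lemma 4.3.** *Let $Q$ be a distribution of order at most two supported at $x$. If $QG_a=0$ for every $a\in\Sigma(x,y)$, then $Qf=c\,Lf(x)$ for a constant $c$. Consequently, $N(x,y)$ projects injectively to each factor, and $\dim N(x,y)\le d$.*

*Proof.* The distribution $w=L^{-1}Q$ equals $QG_a$ at each $a\neq x$. It solves $Lw=0$ on the nonempty open set $\{G_x<G_y\}$, whose closure omits $x$, and it vanishes on the boundary of this set. By the maximum principle and unique continuation, $w$ vanishes on $M\setminus\{x\}$.

An elliptic operator of order two raises the order of a nonzero distribution supported at a point by exactly two. So $w$ is a multiple of the Dirac mass, which proves the first claim. Taking $Qf=df(\xi)$ shows that $(\xi,0)\in N(x,y)$ forces $\xi=0$. The other factor is symmetric. ∎

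### 4.2 The shape of the voltage near its source

Let $\Gamma=\operatorname{dist}^2$, and put

$$\Lambda(s)=\begin{cases}1,&d\text{ odd},\\ \log s,&d\text{ even}.\end{cases}$$

We use Hadamard's expansion of the Green function [15, Section 17.4], with its series summed by Borel's lemma. It says that near the diagonal

$$G=U\,\Gamma^{1-d/2}+V\Lambda(\Gamma),\tag{4.2}$$

where $U$ and $V$ are smooth. On the diagonal, $U>0$ if $d\ge3$, and $V<0$ if $d=2$. By averaging we make $U$ and $V$ symmetric, and we fix one such decomposition for each $\rho$.

We can absorb $U$ into the squared distance:

$$G=D^{1-d/2}+V\Lambda(D),\qquad D=E\,\Gamma,\tag{4.3}$$

where $E$ is smooth, symmetric and positive. For odd $d$, take $E=U^{-2/(d-2)}$. For even $d$, solve $E^{1-d/2}+V\Gamma^{d/2-1}\log E=U$ by the implicit function theorem.

**Definition 4.4.** The weight $\rho$ is *exceptional* if $V(x,x)=0$ for all $x$. A point $o$ is *degenerate* if it has an open neighborhood $O$ such that $N_O(x,y)\neq0$ for all distinct $x,y\in O$.

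**Lemma 4.5.** *At most $\lfloor(d-1)/2\rfloor$ weights are exceptional.*

The next statement is the central step of the paper.

**Proposition 4.6.** *If $o$ is degenerate, there is a smooth function $q$ of one variable such that $V-q(D)$ vanishes to infinite order at $(o,o)\in M\times M$.*

### 4.3 Rigidity

**Proposition 4.7.** *If $\rho$ is not exceptional and every point is degenerate, then $(M,g,p)$ is a model space.*

**Proposition 4.8.** *For any $\rho>0$, if $\delta=d$, then $(M,g,p)$ is a model space.*

Lemma 4.5 and Propositions 4.6–4.8 are proved in Appendix B.

## 5 Embedding using random landmarks

### 5.1 Embedding of the model spaces

*Proof of Theorem 3.1.* Model spaces are two-point homogeneous, so $G$ is a function of distance. Apply the maximum principle and Hopf's lemma outside a ball around the source. They show that this function has negative derivative strictly between zero and the diameter. Voltage bisectors are therefore metric bisectors.

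On $S^d$, every bisector is that of an antipodal pair. Lemmas 4.2 and 4.3 give $\tau=d+1$.

Now let $M=\mathbb{KP}^n$, with $k=\dim_{\mathbb R}\mathbb K$, $n\ge2$ and diameter $\pi/2$. Represent a point $a$ by the Hermitian projection $\hat a=aa^*/|a|^2$, so that $\cos^2\operatorname{dist}(x,a)=\langle\hat x,\hat a\rangle$; see [16, Chapter 3]. For $\mathbb K=\mathbb O$ we use vectors with a real entry. Then

$$\Sigma(x,y)=\{a:\langle\hat x-\hat y,\hat a\rangle=0\}.$$

The projective line through $x$ and $y$ is a round $k$-sphere in the space of Hermitian matrices. The chord $\hat x-\hat y$ is parallel to a diameter of this sphere. Hence every bisector is that of a pair at distance $\pi/2$. These pairs form a manifold of dimension $2d-k$, so $\tau\le2d-k+1$.

For the lower bound, take $x=e_1$, $y=e_2$ and $(\xi,\eta)\in N(x,y)$. The matrices $\xi$ and $\eta$ have zero diagonal. They are supported in the first and in the second row and column, respectively. We have $\langle\xi-\eta,\hat a\rangle=0$ whenever $|a_1|=|a_2|\ne0$.

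Testing with $a=e_1+ze_2$ for $|z|=1$, and with $a=e_1\pm e_2+ze_j$ for $j\ge3$, gives $\xi=\eta$. This matrix is then determined by its $(1,2)$ entry. Thus $\delta\le k$, and $\tau\ge2d-k+1$. ∎

### 5.2 Embedding of general manifolds

*Proof of Theorem 3.2.* The upper bound is Lemma 4.2(1). By Lemma 4.5, we may assume that $\rho$ is not exceptional. By Proposition 4.7, some point $o$ is not degenerate. Every open neighborhood $O$ of $o$ therefore contains a pair with $N_O(x,y)=0$. Both claims follow from Lemma 4.2(2). ∎

*Proof of Theorem 3.3.* Lemmas 4.2 and 4.3 give $\tau\ge2d+1-\delta\ge d+1$. Equality forces $\delta=d$, so Proposition 4.8 gives a model space. The projective spaces have $\delta\le k<d$, which leaves the sphere. The converse is part of Theorem 3.1. ∎

### 5.3 Examples

The exceptional weights cannot be removed from Theorem 3.2.

**Proposition 5.1.** *For every $d\geq3$ there are a metric and a nonconstant density on $S^d$, and a weight $\rho$, such that $\tau(\rho)=d+2$.*

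*Proof.* Let $g_0$ be the round metric on $S^d\subset\mathbb R^{d+1}$. The conformal Laplacian $L_0=-\Delta_0+d(d-2)/4$ has Green function $c|x-a|^{2-d}$. Choose a smooth $\psi>0$ with $L_0\psi>0$ that takes two different constant values on two open sets. Such functions exist arbitrarily close to $1$ in $C^2$. Put

$$\rho=\int\psi L_0\psi\,d\mathrm{vol}_0,\qquad \mu=\frac{\psi L_0\psi}{\rho}\,\mathrm{vol}_0,\qquad h=\frac{L_0\psi}{\rho\psi}\,g_0 .$$

These arise from $p=(d\mu/d\mathrm{vol}_h)^{2/(d+2)}$ and $g=ph$. Where $\psi$ is locally constant, $d\mu/d\mathrm{vol}_h$ is a fixed multiple of $\psi^2$, so $p$ is not constant. Integration by parts gives

$$\int\big(|\nabla f|_h^2+\rho f^2\big)\,d\mu=\int\psi f\,L_0(\psi f)\,d\mathrm{vol}_0 .$$

Hence $G(x,a)=c|x-a|^{2-d}/(\psi(x)\psi(a))$. The bisector $\Sigma(x,y)$ has the equation

$$\psi(x)^{2/(d-2)}(1-\langle x,a\rangle)=\psi(y)^{2/(d-2)}(1-\langle y,a\rangle),$$

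and so lies in an affine hyperplane. Almost surely, $d+2$ random points are affinely independent. Thus $\tau(\rho)\le d+2$, and Theorem 3.3 gives equality. ∎

For $d=3$, this space needs five landmarks at one weight and seven at every other weight. The bound $\lfloor(d-1)/2\rfloor$ is therefore attained for $d=3$, and likewise for $d=4$.

## 6 A note on finite sources and bandwidths

Following [1], a map is *$\epsilon$-injective* if it separates all points at distance greater than $\epsilon$. Below, "for small sources and bandwidths" means for every sufficiently small $r_s$, and then for every sufficiently small $r$. The thresholds may depend on the landmarks and on $\epsilon$.

**Corollary 6.1.** *Consider the map $(v_{a_1},\dots,v_{a_m})$ defined by (2.1).*

1. *If $m\ge\tau(\rho)$, then for almost all landmarks and every $\epsilon>0$, it is $\epsilon$-injective for small sources and bandwidths.*
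2. *If $m\le2d-\delta$, there are an $\epsilon>0$ and a nonempty open set of landmarks for which it is not $\epsilon$-injective for small sources and bandwidths.*

*The second case includes $m=2d$ whenever $(M,g,p)$ is not a model space and $\rho$ is not exceptional.*

*Proof.* The function $\arctan G$ is uniformly continuous on $M\times M$. By Proposition 2.1, $\arctan(v_a/c)$ is therefore uniformly close to $\arctan G_a$ for small sources and bandwidths. Claim (1) follows because the pairs at distance at least $\epsilon$ form a compact set.

For (2), take a pair with $\dim N(x,y)=\delta$. Restrict the submersion (4.1) to a small closed $m$-disk centered at $(x,y)$ on which it is a diffeomorphism onto its image. The pairs in this disk stay away from the diagonal and from the landmarks. By invariance of degree, every continuous map sufficiently close to $\Psi$ has a zero in the disk. This applies to the normalized voltages of nearby landmarks, which are continuous outside their sources by (2.1). ∎

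## 7 Conclusion and future work

The number of random landmarks needed for a voltage embedding detects symmetry. Away from finitely many ground weights it equals $2d+1$, unless the data are uniform on a round sphere or a standard projective space. The count $d+1$ belongs to the uniform round sphere alone.

Two questions remain open. First, for $d\ge3$ we have not classified the spaces with $d+2\le\tau\le2d$ at an exceptional weight. Second, our lower bound says that $2d$ random landmarks fail with positive probability. It does not estimate this probability, and it does not exclude success with fewer, carefully placed landmarks.

## Appendix A. Proof of Proposition 2.1

Let $B=B(a,r_s)$. Let $v$ equal one on $B$ and solve $Lv=0$ outside $B$ with boundary value one. Since $0\le v\le1$, the distribution $Lv$ is a nonzero positive measure on $B$. It consists of $\rho\,\mu|_B$ and a flux on $\partial B$. Writing it as $c\nu$ gives $v=c\int G_b\,d\nu(b)$.

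Extend $v|_{M\setminus B}$ to a smooth function $\tilde v$ on $M$. The usual Taylor expansion in $g$-normal coordinates gives

$$\int_{B(x,r)}(\tilde v(y)-\tilde v(x))\,d\mu(y)=\kappa r^{d+2}\Delta_\mu\tilde v(x)+O(r^{d+3}).$$

For $x\notin B$, the error $e=v_a-\tilde v$ therefore satisfies

$$\big(\rho_r+\mu(B(x,r))\big)e(x)=\int_{B(x,r)}e\,d\mu+O(r^{d+3}).$$

At points of $B$ within distance $r$ of its complement, $|e|\le Cr$. Let $S=\sup_{M\setminus B}|e|$. If $S>Cr$, then letting $|e(x)|$ approach $S$ yields $\rho_rS=O(r^{d+3})$. In either case $S=O(r)$. Finally, $v_a=v$ on $B$. ∎

## Appendix B. Proofs from Section 4

### B.1 Proof of Lemma 4.5

For $d=2$, we have $V<0$ on the diagonal, so no weight is exceptional. Let $d\ge3$ and $n=\lfloor(d-1)/2\rfloor$. Suppose that $\rho_0,\dots,\rho_n$ are distinct exceptional weights.

Let $K$ be the kernel of $\prod_{i=0}^n(-\Delta_\mu+\rho_i)^{-1}$. By partial fractions, $K$ is a linear combination of the corresponding Green functions. Along a unit speed geodesic $\gamma$, equation (4.2) gives

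$$K(\gamma(0),\gamma(t))=u(t)|t|^{2-d}+o(1)\qquad(t\to0),$$

where $u$ is smooth across $t=0$. The function $u(t)/t^{d-2}$ either has a finite limit at zero, or has absolute value at least $c/|t|$ near zero for some $c>0$.

On the other hand, $K$ is a composition of $n+1$ positive kernels, each comparable to $\operatorname{dist}^{2-d}$. By the standard convolution estimate for Riesz kernels, the composition of $n$ of them is comparable to $\operatorname{dist}^{2n-d}$. This is $\operatorname{dist}^{-2}$ for even $d$ and $\operatorname{dist}^{-1}$ for odd $d$.

For even $d$, the last composition makes $K$ comparable to $\log(1/|t|)$. This fits neither alternative.

For odd $d$, it places $K$ between two positive constants. Then $u(t)/t^{d-2}$ has a finite limit. Since $d-2$ is odd, the two one-sided limits of $K$ are negatives of each other, which is again impossible. ∎

### B.2 Proof of Proposition 4.6

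Rescale normal coordinates at $o$ by a constant so that

$$D(X,A)=R^2+O(|(X,A)|^3),\qquad R=|X-A|.$$

Suppose that $q$ is a polynomial and that, for some $j\ge1$,

$$Z:=V-q(D)=P+O(|(X,A)|^{j+1}),$$

where $P$ is homogeneous of degree $j$. This holds for $j=1$ with $q=V(o,o)$. The polynomial $P$ is symmetric in $X$ and $A$.

We will show that $P$ is a multiple of $R^j$. It is then zero for odd $j$, and for even $j$ it can be removed by adding a multiple of $s^{j/2}$ to $q(s)$. Induction and Borel's lemma then prove the proposition.

**Step 1: magnifying the voltage.** Put $F(s)=s^{1-d/2}+q(s)\Lambda(s)$, so that $G=F(D)+Z\Lambda(D)$. Near zero, $F$ decreases strictly from $+\infty$. For small $t>0$, define

$$S_t(X,A)=t^{-2}F^{-1}\big(G(tX,tA)\big),\qquad D_t(X,A)=t^{-2}D(tX,tA).$$

Replacing $G$ by $F^{-1}(G)$ changes neither the bisector equation nor the linear conditions defining $N_O$.

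The function $F_t(s)=t^{d-2}(F(t^2s)-F(t^2))$ satisfies

$$F_t'(s)=-cs^{-d/2}+O(t),$$

with all derivatives, on compact subsets of $(0,\infty)$. Here $c=d/2-1$ for $d\ge3$, and $c=-q(0)>0$ for $d=2$. Moreover,

$$F_t(S_t)=F_t(D_t)+t^{d-2}Z(tX,tA)\,\Lambda(t^2D_t).$$

Put $J=j+d-2\ge1$ and $\varepsilon_t=-t^J/c$. Inverting $F_t$ gives

$$S_t=D_t+\varepsilon_tR^dP\,\Lambda(t^2R^2)+O(t^{J+1}\log^2t)$$

in $C^2$ on compact sets off the diagonal.

Replace $D$ by its Taylor polynomial of degree $J+2$, at a cost of $O(t^{J+1})$. For even $d$, write $\Lambda(t^2R^2)=2\log t+\log R^2$, and note that $R^dP$ is a polynomial. In both parities we obtain

$$S_t=R^2+C_t+\varepsilon_t\big(H+o(1)\big),\qquad H=R^d\Lambda(R^2)P.\tag{B.1}$$

Here $C_t(X,A)$ is a polynomial of degree at most $J+2$ with coefficients $O(t^{1/2})$.

**Step 2: the bisector modulo polynomials.** Fix an affine hyperplane $\Pi$ and a point $X_0\notin\Pi$. Let $\sigma$ denote the reflection in $\Pi$, and also its linear part. Choose Euclidean coordinates $A=(A',A_d)$ in which $\Pi=\{A_d=0\}$.

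We consider $|A'|\le1$ and $(X,Y)$ in a small closed ball around $(X_0,\sigma X_0)$. The Euclidean bisector of $X$ and $Y$ is a graph $A_d=b_0(A';X,Y)$, affine in $A'$. For a function $f$ of two points, write

$$[f]=\frac{f(X,A)-f(Y,A)}{2(X_d-Y_d)} .$$

By (B.1), the equation $S_t(X,A)=S_t(Y,A)$ reads

$$A_d=b_0+[C_t]+\varepsilon_t\big([H]+o(1)\big).$$

The implicit function theorem gives a solution $A_d=b_t(A';X,Y)$ with $\|b_t-b_0\|=O(t^{1/2})$. The norm is the $C^1$ norm in $(A',X,Y)$.

Define $\beta_0=b_0$ and $\beta_{i+1}=b_0+[C_t]|_{A_d=\beta_i}$. Each $\beta_i$ is a polynomial in $A'$, with coefficients smooth in $(X,Y)$ and degree bounded independently of $t$. Substitution into $[C_t]$ is Lipschitz with constant $O(t^{1/2})$ on bounded subsets of $C^1$. Writing $\widehat H=[H]|_{A_d=b_0}$, we get

$$b_t-\beta_{i+1}=O\big(t^{1/2}\|b_t-\beta_i\|\big)+\varepsilon_t\big(\widehat H+o(1)\big).$$

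It follows that $\|b_t-\beta_{2J}\|=O(t^J)$, and then that

$$b_t=\beta_{2J+1}+\varepsilon_t\big(\widehat H+o(1)\big)\quad\text{in }C^1.\tag{B.2}$$

**Step 3: using degeneracy.** For small $t$, all points under consideration lie in $O$. Choose a unit vector $(\xi_t,\eta_t)\in N_O(tX_0,t\sigma X_0)$. Differentiating the equation for $b_t$ in $(X,Y)$ gives

$$\partial_{(\xi_t,\eta_t)}b_t(A';X_0,\sigma X_0)=0\qquad\text{for all }|A'|\le1.\tag{B.3}$$

Let $(\xi,\eta)$ be any limit of these vectors as $t\to0$. Then $\partial_{(\xi,\eta)}b_0=0$, which says that $\langle X_0-A,\xi-\sigma\eta\rangle=0$ for $A\in\Pi$. The vectors $X_0-A$ span $\mathbb R^d$, so

$$\eta=\sigma\xi,\qquad\xi\ne0.\tag{B.4}$$

Polynomials in $A'$ of a fixed bounded degree form a closed subspace of the continuous functions on the unit ball. Insert (B.2) into (B.3), divide by $\varepsilon_t$, and pass to the limit. This shows that $\partial_{(\xi,\sigma\xi)}\widehat H$ is a polynomial in $A'$.

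This derivative is tangent to the set of pairs $(X,\sigma X)$. On that set $b_0=0$, and

$$\widehat H=R^d\Lambda(R^2)\,w,\qquad w(X,A')=\frac{P(X,A)-P(\sigma X,A)}{4X_d},\qquad A=(A',0).$$

The function $w$ is a polynomial in $(X,A')$. We have proved the following.

> For every $X\notin\Pi$ there is $\xi\neq0$ such that $\partial_\xi\big(R^d\Lambda(R^2)w\big)$, with the derivative taken in $X$, is a polynomial in $A'$.

**Step 4: the polynomial $w$ is zero.** Suppose otherwise. Write $R^dw=R^nw_1$, where $n\ge d$, $n\equiv d\pmod 2$, and $w_1\in\mathbb R[X,A']$ is not divisible by $R^2=|X'-A'|^2+X_d^2$. Then

$$\partial_\xi(R^nw_1)=R^{n-2}T,\qquad T=n\langle X-A,\xi\rangle w_1+R^2\partial_\xi w_1 .$$

Fix $X\notin\Pi$ and the corresponding $\xi$. By Step 3, $R^{n-2}\Lambda(R^2)T$ is a polynomial in $A'$. For even $d$, this uses the fact that differentiating the logarithm contributes only the polynomial $2R^{n-2}\langle X-A,\xi\rangle w_1$.

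As a polynomial in $A'$, the quadratic $R^2$ has no real zeros, so it is prime in $\mathbb R[A']$. Hence $R$ is not a rational function of $A'$. Neither is $\log R^2$, because of its growth at infinity. Therefore $T(X,\cdot)=0$.

The factor $\langle X-A,\xi\rangle$ is a nonzero polynomial of degree at most one. So $R^2$ divides $w_1(X,\cdot)$.

Now divide $w_1$ by $R^2$ in $\mathbb R[X,A']$, regarding $R^2$ as a monic polynomial in $A_1$. The remainder vanishes for every $X\notin\Pi$, and hence identically. This contradicts the choice of $w_1$.

**Step 5: the polynomial $P$ is radial.** The hyperplane $\Pi$ was arbitrary, so $P(X,A)=P(Y,A)$ whenever $|X-A|=|Y-A|$. Write $P(X,A)=f(A,|X-A|)$. By symmetry, $f(A,\ell)=f(X,\ell)$ whenever $|X-A|=\ell$.

Since $d\ge2$, any two points are joined by a finite chain of steps of length $\ell>0$. Thus $P$ depends only on $R$. By homogeneity, it is a multiple of $R^j$. ∎

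### B.3 From radial voltages to model spaces

Let $\Theta_o$ be the volume density in normal coordinates at $o$. A manifold is *harmonic* if $\Theta_o$ is radial near $o$ for every $o$. We use two published theorems.

- A metric with $\mathrm{Ric}=\lambda h$, for a constant $\lambda$, is real analytic in harmonic coordinates [17]. For $d=2$, this is the case of constant curvature.
- A compact simply connected harmonic manifold is a rank one symmetric space [12].

**Lemma B.1.** *Suppose that $p$ is constant, that $h$ is analytic and harmonic, and that $G_o$ is radial near some point $o$. Then $(M,g,p)$ is a model space.*

*Proof.* If $M$ is simply connected, apply [12]. Otherwise, choose a lift $\tilde o$ of $o$ to the universal cover $\widetilde M$. Let $\tilde o'$ be a nearest other lift, at distance $\ell$.

Along each geodesic from $o$, the function $G_o$ is analytic for positive times until the first return to $o$, where it becomes infinite. These functions agree for small times. So all unit speed geodesics from $o$ have the same first return time. The minimizing geodesic from $\tilde o$ to $\tilde o'$ shows that this time is $\ell$.

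The map $u\mapsto\exp_{\tilde o}(\ell u)$ sends the connected unit sphere into the discrete set of lifts of $o$. It is therefore constantly $\tilde o'$. Hence $\widetilde M$ is compact, and the cut locus of $\tilde o$ is the single point $\tilde o'$.

By [12], $\widetilde M$ is a rank one symmetric space, and its cut locus identifies it as a round sphere of diameter $\ell$. Thus $o$ has exactly two lifts. The nontrivial deck transformation is an orthogonal involution without fixed points, so it is the antipodal map, and $M=\mathbb{RP}^d$. ∎

### B.4 Proof of Proposition 4.7

Since $D$ vanishes on the diagonal, Proposition 4.6 shows that $x\mapsto V(x,x)$ has zero derivative everywhere. It is therefore constant, and the constant is nonzero because $\rho$ is not exceptional.

Fix $o$, and regard $G$, $D$ and $V$ as functions of their second argument. In this proof $r$ denotes distance from $o$. A function is *flat* if it and all its derivatives are $O(r^k)$ for every $k$. A smooth function is *formally radial* if its Taylor series in normal coordinates is a series in $r^2$.

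**Two equations for $D$.** Applying $L$ to (4.2) shows that $r^{d+2}\Lambda(r^2)LV$ extends smoothly to $o$. If $LV$ had a nonzero leading Taylor term $Q$, this smooth function would have leading behavior $r^{d+2}\Lambda(r^2)Q$, which is not a polynomial. So $LV$ is flat.

Take $q$ from Proposition 4.6, and put $F(s)=s^{1-d/2}+q(s)\Lambda(s)$. Both $V-q(D)$ and $G-F(D)$ are flat. Up to flat errors, we obtain

$$\begin{aligned}q''(D)|\nabla D|^2+q'(D)\Delta_\mu D&=\rho\,q(D),\\ F''(D)|\nabla D|^2+F'(D)\Delta_\mu D&=\rho\,F(D).\end{aligned}$$

At $o$, the first equation gives $q'(0)\Delta_\mu D=\rho q(0)\ne0$. Hence the determinant $q''F'-q'F''$ has size comparable to $D^{-1-d/2}$. Solving the system gives, up to flat errors,

$$|\nabla D|^2=\alpha(D),\qquad\Delta_\mu D=\beta(D).\tag{B.5}$$

We may take $\alpha$ and $\beta$ smooth at zero. Indeed, in Morse coordinates with $D=|z|^2$, equation (B.5) shows that the smooth left-hand sides have rotation invariant Taylor series.

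**The function $D$ is formally radial.** Otherwise $D=\chi(r^2)+P+O(r^{j+1})$, where $\chi$ is a polynomial with $\chi'(0)=c>0$, and $P$ is a nonradial homogeneous polynomial of degree $j\ge3$. By the Gauss lemma,

$$|\nabla D|^2=\text{(radial)}+4cjP+O(r^{j+1}).$$

The quadratic terms in (B.5) give $\alpha'(0)=4c$, so

$$\alpha(D)=\text{(radial)}+4cP+O(r^{j+1}).$$

Thus $(j-1)P$ is radial, a contradiction.

**The manifold is harmonic.** Up to a flat error, $r^2$ is now a smooth function of $D$. By (B.5),

$$\Delta_\mu r^2=2d+2r\,\partial_r(\log\Theta_o+\varphi)$$

is formally radial. So $\log\Theta_o+\varphi$ is formally radial as well. Recall the expansion

$$\log\Theta_o(A)=-\tfrac16\mathrm{Ric}(A,A)-\tfrac1{12}(\nabla_A\mathrm{Ric})(A,A)+O(|A|^4).$$

The linear term gives $d\varphi(o)=0$. Since $o$ is arbitrary, $\varphi$ and $p$ are constant. The quadratic term then gives $\mathrm{Ric}=\lambda h$, and the cubic term gives $d\lambda=0$. By [17], $h$ is analytic. The formally radial function $\Theta_o$ is therefore radial near $o$, and $h$ is harmonic.

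**The voltage is radial.** Let $\overline G$ be the average of $G_o$ over small spheres centered at $o$. Since $\Theta_o$ is radial, averaging commutes with $L$. Thus $G_o-\overline G$ is a solution on a punctured ball.

This solution is $O(r^k)$ for every $k$, because $G-F(D)$ is flat and $D$ is formally radial. Its singularity is removable, and unique continuation gives $G_o=\overline G$. Lemma B.1 completes the proof. ∎

### B.5 Proof of Proposition 4.8

By Lemma 4.3, each $N(x,y)$ is the graph of a linear isomorphism $T(x,y):T_xM\to T_yM$. Fix $x_0\ne y_0$ and put $\Sigma_0=\Sigma(x_0,y_0)$.

**The spaces $N$ vary smoothly.** The regular zeros of $G_{x_0}-G_{y_0}$ are dense in $\Sigma_0$. Indeed, $\Sigma_0$ has empty interior. So arbitrarily close to any zero, a small ball in the complement touches $\Sigma_0$, and Hopf's lemma applies at the point of contact.

Choose $d$ regular zeros that give independent conditions on $N(x_0,y_0)$, and continue them smoothly as points of $\Sigma(x,y)$. Their conditions define a $d$-dimensional space containing $N(x,y)$, and hence equal to it.

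**Curves tangent to $N$ preserve the bisector.** Let $(x(t),y(t))$ be such a curve near $(x_0,y_0)$, and put $u_t=G_{x(t)}-G_{y(t)}$. The derivative $\partial_tu_t$ is a solution away from the two poles, and it vanishes wherever $u_t$ does.

Remove two small fixed balls around $x_0$ and $y_0$ on which $|u_t|\ge1$. Apply the maximum principle to the remaining parts of $\{u_t>0\}$ and $\{u_t<0\}$. This gives $|\partial_tu_t|\le C|u_t|$ there. By Grönwall's inequality, the zero set of $u_t$ does not depend on $t$.

**Local isometries.** Lift the radial segments of a chart at $x_0$ to curves tangent to $N$ that start at $(x_0,y_0)$. This defines a local diffeomorphism $\Phi$ with

$$\Phi(x_0)=y_0,\qquad d\Phi_{x_0}=T(x_0,y_0),\qquad\Sigma(x,\Phi(x))=\Sigma_0.$$

In particular,

$$G_a\circ\Phi=G_a\quad\text{near }x_0,\text{ for every }a\in\Sigma_0.\tag{B.6}$$

The functional $Qf=L(f\circ\Phi^{-1})(\Phi(x))$ therefore annihilates $G_a$ for all $a\in\Sigma(x,\Phi(x))$. By Lemma 4.3, $Qf=c\,Lf(x)$. Taking $f=1$ and using $\rho>0$ gives $c=1$. Thus $\Phi$ preserves $L$, so it is an isometry of $h$ that preserves $\nabla\varphi$.

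**Constant curvature.** Fix $o$ and a reflection $\sigma$ of $T_oM$. Since $\delta>0$, the point $o$ is degenerate. By (B.4), the isometries $T(tX_0,t\sigma X_0)$ converge to $\sigma$ as $t\to0$. So the curvature tensor and $\nabla\varphi$ at $o$ are invariant under every reflection.

It follows that $p$ is constant and that the sectional curvature is constant at each point. Any two points are related by a local isometry, so $h$ has constant curvature. In particular, it is analytic and harmonic.

**The voltage is radial.** Let $\pi:\widetilde M\to M$ be the universal cover. A local lift of $\Phi$ extends to an isometry $\widetilde\Phi$ of the space form $\widetilde M$. For $a\in\Sigma_0$, equation (B.6) and analytic continuation give $G_a\circ\pi\circ\widetilde\Phi=G_a\circ\pi$. Hence $\widetilde\Phi$ preserves the set of poles $\pi^{-1}(a)$, and

$$\operatorname{dist}(x_0,a)=\operatorname{dist}(y_0,a).$$

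The pair $(x_0,y_0)$ was arbitrary. So each level set of $G_a$ lies in a single sphere centered at $a$. If $G_a$ were nonconstant on a small sphere, it would take one intermediate value both on that sphere and on all nearby ones, which is impossible. Thus $G_a$ is radial near $a$, and Lemma B.1 applies. ∎
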